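# Optimal Hessian-Dependent Rates for Noisy Zeroth-Order Optimization Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function of $d$ variables from $T$ noisy function values, under Hölder smoothness of order $\beta>2$ with constant $L$. Worst-case rates for this problem are known, but the optimal error for a given Hessian at the minimizer was known only for quadratic objectives. We determine it for every $\beta>2$, every dimension and every positive definite Hessian, up to a factor that depends on $\beta$ alone. If the eigenvalues are $\lambda_1\le\dots\le\lambda_d$ and the noise level is $\sigma$, the leading term is

$$
L^{2/\beta}\Big(\frac{\sigma^2}{T}\Big)^{\frac{\beta-1}{\beta}}\Big(\sum_{i=1}^d \lambda_i^{-\frac{\beta}{2\beta-1}}\, i^{-\frac1{2\beta-1}}\Big)^{\frac{2\beta-1}{\beta}} .
$$

The lower bound holds for algorithms that are told the Hessian. The upper bound is attained by a Newton method that knows neither the Hessian nor a strong convexity constant. Both bounds hold once $T$ exceeds an explicit polynomial threshold. We also solve the corresponding problem for Hessians that are Lipschitz in Frobenius norm, and show that methods with isotropic perturbations can need $d$ times more samples.

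## 1 INTRODUCTION

In bandit learning and simulation-based optimization, an objective can often be evaluated only with noise, and its derivatives are unavailable. Gradients must then be estimated from values at perturbed points. A small perturbation amplifies the noise, and a large one introduces bias. The balance between these effects determines the attainable accuracy.

For $\alpha$-strongly convex functions of Hölder smoothness $\beta>2$, the worst-case error is of order $\alpha^{-1}(d^2/T)^{(\beta-1)/\beta}$ [5, 6]. This bound treats every direction as if it were the flattest one. It cannot distinguish a problem with one flat direction from a problem with $d$ of them, so it does not measure what can be gained by learning the curvature.

Yu, Wang, Huang, Lei and Lee [7] asked how far the local geometry of the objective can be exploited, and answered the question for quadratics. With Hessian $A$, the optimal error is of order $(\operatorname{Tr}A^{-1/2})^2/T$. To our knowledge, the question has remained open beyond quadratics. The difficulty is bias. Finite differences are exact on quadratics, whereas in general a large perturbation in a steep direction corrupts the derivative estimate in a flat direction.

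We settle the question for highly smooth convex functions. The optimal design divides the spectrum into dyadic blocks and gives each block its own perturbation radius and its own share of the samples. Our contributions are the following.

- We give a Newton algorithm whose error is bounded by an explicit function of the entire Hessian spectrum (Theorem 2). It needs no curvature information, and it allows finite-variance noise and parameter-dependent Markov noise.
- We prove a matching lower bound for every Hessian and all adaptive algorithms (Theorem 3). The ratio of the two bounds depends only on $\beta$.
- The results cover both operator-norm Hölder classes and the Frobenius-Lipschitz Hessian class of [8]. They improve the respective worst-case bounds by factors as large as $d^{2-2/\beta}$ and $d$.
- We show that preconditioning the update is not enough. Methods that perturb their iterates isotropically can lose a factor of order $d$ in sample size (Theorem 4).

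## 2 Related Work

Optimization from noisy values goes back to Kiefer and Wolfowitz [1]. Fabian [2] introduced higher-order differences, and Polyak and Tsybakov [3] identified the optimal power of $T$. The dependence on dimension was studied in [4, 5, 9]. Akhavan, Chzhen, Pontil and Tsybakov [5] proved the upper bound quoted above, with step sizes that depend on $\alpha$. Zhang et al. [6] supplied a lower bound that makes the worst-case rate sharp for fixed $\beta>2$. These results concern the worst Hessian. We claim no novelty for the rate when the Hessian is a multiple of the identity.

With stochastic gradients, the dependence of the optimal error on the Hessian is classical [12, 13]. With function values, the closest work is [7], which obtains the exact asymptotic constant for quadratics and attains it without knowing the Hessian. Its lower bound tracks how the energy of the queries is allocated among eigendirections. We use this idea together with Assouad's method [18]. In [7] the energy is limited by the domain. Our new ingredient is a family of perturbations, at geometrically separated radii, for which smoothness alone imposes such a limit.

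Newton methods based on function values include those of Spall [10] and Bhatnagar [11]. Yu et al. [8] obtained the worst-case rate $\alpha^{-1}dT^{-2/3}$ for Frobenius-Lipschitz Hessians. Their algorithm first localizes the minimizer and then uses a Hessian estimate to shape its queries. We follow this two-stage plan, which also appears in [7], but use a different sampling design.

Several other tools are borrowed. The spherical Poincaré inequality was used for gradient estimators in [5], and random orthonormal frames in [14]. The bound on a spherical mean in Appendix A.2 follows [8]. Our first stage combines derivative-free trust regions [15], the contraction of minimization over a ball [16], and the median of means [17].

## 3 The Spectral Newton Algorithm

### 3.1 Problem Setup

Let $\mathbb B(x,r)$ be the closed Euclidean ball, and put $\mathcal C=\mathbb B(0,R)$ and $\mathcal X=\mathbb B(0,2R)$. The objective $f:\mathcal X\to\mathbb R$ has a minimizer $x^*\in\mathcal C$, with value $f^*$. An algorithm makes at most $T$ adaptive queries in $\mathcal X$, sees a noisy value for each, and returns $\hat x\in\mathcal X$. Its risk is $\mathbb E f(\hat x)-f^*$.

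We treat two smoothness classes, (Op) and (Fr), which are defined in Section 4. Set $\ell=\lceil\beta\rceil-1$ and $s=(\beta-1)/\beta$, and let

$$
(\iota,\mu)=(0,2s)\ \text{ for (Op)},\qquad (\iota,\mu)=(1,1)\ \text{ for (Fr), where }\beta=3 .
$$

In both cases $\mu=(2+\iota)s-\iota$. The algorithm knows the class and $\beta,L,\sigma,R,T$, where $L\ge0$ and $\sigma>0$.

For a positive definite matrix $A$ with eigenvalues $\lambda_1(A)\le\dots\le\lambda_d(A)$, write $\|x\|_A^2=x^\top Ax$ and define

$$
\Psi_{s,\mu}(A)=\Big(\sum_{i=1}^d\frac1i\Big(\frac{i^\mu}{\lambda_i(A)}\Big)^{\frac1{1+s}}\Big)^{1+s}.
$$

In particular, $\Psi_{1,2}(A)=(\operatorname{Tr}A^{-1/2})^2$. The optimal risk will be shown to be of order

$$
\varepsilon_T(A)=L^{2/\beta}\,\Psi_{s,\mu}(A)\Big(\frac{\sigma^2}{T}\Big)^s+\Psi_{1,2}(A)\,\frac{\sigma^2}{R^2T}. \tag{1}
$$

### 3.2 Gradient Estimation on a Subspace

Let $q=\lceil\ell/2\rceil$. Choose $\gamma_1,\dots,\gamma_q$ such that

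$$
\sum_{l=1}^q\gamma_l\big(P(l/q)-P(-l/q)\big)=P'(0)
$$

for all polynomials $P$ of degree at most $2q$. Even powers cancel, and the odd powers give an invertible Vandermonde system. Put $\kappa=2\sum_l|\gamma_l|$. For $\beta=3$ this is the central difference, and $\kappa=1$.

Let $\bar Y_m(x)$ denote the mean of $m$ consecutive queries at $x$. Given $x\in\mathcal C$, a subspace $E$ of dimension $k$ and a batch size $m$, set

$$
h=\min\Big\{R,\Big(\frac{k^{1+\iota}\sigma^2}{mL^2}\Big)^{\frac1{2\beta}}\Big\},
$$

with $h=R$ if $L=0$. Draw a uniformly random orthonormal basis $u_1,\dots,u_k$ of $E$ and return

$$
\hat g_E=\sum_{i=1}^k\frac{u_i}{h}\sum_{l=1}^q\gamma_l\Big(\bar Y_m\big(x+\tfrac{lh}{q}u_i\big)-\bar Y_m\big(x-\tfrac{lh}{q}u_i\big)\Big). \tag{2}
$$

### 3.3 Spectral Allocation of the Budget

For a positive definite $H$ and $0\le j\le\lfloor\log_2d\rfloor$, define

$$
w_j=\Big(\frac{2^{j\mu}}{\lambda_{2^j}(H)}\Big)^{\frac1{1+s}},\qquad W=\sum_jw_j,\qquad \pi_j=\frac{w_j}{W}. \tag{3}
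$$

Let $w_j',W',\pi_j'$ be the same quantities with $(s,\mu)$ replaced by $(1,2)$.

Fix an ordered orthonormal eigenbasis of $H$. Let $E_j$ be the span of the eigenvectors with indices $2^j\le i<2^{j+1}$, $i\le d$. Given a budget $n$, apply (2) to each $E_j$ with batch size

$$
m_j=\Big\lceil\frac{n(\pi_j+\pi_j')}{8q\,2^j}\Big\rceil,
$$

and set $\hat g(x;H,n)=\sum_j\hat g_{E_j}$.

### 3.4 Localization and Hessian Estimation (First Stage)

Fix $\Lambda\ge2$ and $\delta\in(0,1)$. The default values are $\Lambda=2T^{1/7}$ and $\delta=T^{-2}$. Put

$$
r=\frac R\Lambda,\quad N=2+\lceil8\Lambda\log\Lambda\rceil,\quad G=\Big\lceil8\log\frac T\delta\Big\rceil,\quad m_*=\Big\lfloor\frac{T}{8d^2(N+1)G}\Big\rfloor .
$$

Let $F(x)$ be a median of $G$ successive batch means $\bar Y_{m_*}(x)$. The *model at $(x,\rho)$* is the pair $(g,H)$ obtained from

$$
g_i=\frac{F(x+\rho e_i)-F(x-\rho e_i)}{2\rho},\qquad
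\tilde H_{ij}=\frac{F(x+\rho e_i+\rho e_j)-F(x+\rho e_i)-F(x+\rho e_j)+F(x)}{\rho^2},
$$

where $H$ is $\tilde H$ with its negative eigenvalues replaced by zero. Within one model, $F$ is computed once at each distinct point. There are at most $4d^2$ such points.

### 3.5 Newton Updates (Second Stage)

The second stage keeps the last Hessian estimate fixed and takes $K=\lceil\log(1/\delta)\rceil$ projected Newton steps. The estimate determines both the step and the sampling design.

> **Algorithm 1: Spectral Newton**
>
> 1. Set $x_0=0$, $r_0=R$, and $r_t=r$ for $t\ge1$.
> 2. For $t=0,\dots,N-1$, build the model $(g,H)$ at $(x_t,r_t)$. Let $x_{t+1}$ minimize $\langle g,y-x_t\rangle+\frac12(y-x_t)^\top H(y-x_t)$ over $y\in\mathcal C\cap\mathbb B(x_t,r_t)$.
> 3. Set $z=x_N$, and let $H$ be the Hessian of the model at $(z,r)$. If $H$ is singular, return $z$.
> 4. Set $y_0=z$ and $\mathcal K=\mathcal C\cap\mathbb B(z,r)$.
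> 5. For $t=1,\dots,K$, put $n_t=T/(4(K-t+1)^2)$. Let $y_t$ be the projection of $y_{t-1}-H^{-1}\hat g(y_{t-1};H,n_t)$ onto $\mathcal K$ in the norm $\|\cdot\|_H$.
> 6. Return $y_K$.

## 4 Assumptions

**Assumption 1.** The function $f$ is $\ell$ times continuously differentiable, and one of the following holds for all $x,y\in\mathcal X$.

- (Op) $\beta>2$ and $\|D^\ell f(x)-D^\ell f(y)\|\le L\|x-y\|^{\beta-\ell}$ in the multilinear operator norm.
- (Fr) $\beta=3$ and $\|\nabla^2f(x)-\nabla^2f(y)\|_F\le L\|x-y\|$.

These are the smoothness conditions of [5] and [8], respectively. Condition (Fr) implies (Op) with $\beta=3$.

**Assumption 2.** The function $f$ is convex, $\nabla f(x^*)=0$ at some $x^*\in\mathcal C$, and $A=\nabla^2f(x^*)$ is positive definite.

Let $\mathcal F(A)$ be the set of functions that satisfy Assumptions 1 and 2 with a given $A$. We write $\lambda_i=\lambda_i(A)$ and $\lambda=\lambda_1$.

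Two further quantities appear in the analysis but not in the algorithm. The first is $B=\max_{\mathcal C}f-f^*$. The second is a constant $M$ such that, on $\mathcal X$,

$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\omega,\qquad \omega=\min\{1,\beta-2\}.
$$

One can take $M=L$ if $\beta\le3$. If $\beta>3$, a finite $M$ exists because $f$ is $C^3$.

**Assumption 3.** For every $x$ and $m$, conditionally on the history before the batch, including the algorithm's random choices,

$$
\mathbb E\big(\bar Y_m(x)-f(x)\big)^2\le\sigma^2/m .
$$

This holds for martingale-difference noise with conditional variance at most $\sigma^2$. It also holds for long-run average costs observed along a single trajectory.

**Lemma 1.** *Suppose that a query at $x$ advances a finite irreducible Markov chain with kernel $P_x$ and returns the cost $c_x$ of the new state. Let $p_x$ be the stationary law and $f(x)=p_x^\top c_x$. Put $V_x=(I-P_x+\mathbf 1p_x^\top)^{-1}c_x$. If $\sup_x\|V_x\|_\infty\le\bar v$, then Assumption 3 holds with $\sigma=3\bar v$.*

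*Proof.* We have $c_x-f(x)\mathbf 1=V_x-P_xV_x$. Along the states $S_0,\dots,S_m$ of a batch,

$$
m\big(\bar Y_m(x)-f(x)\big)=\sum_{t=1}^m\big(V_x(S_t)-P_xV_x(S_{t-1})\big)+P_xV_x(S_0)-P_xV_x(S_m).
$$

The sum is a martingale with $L^2$ norm at most $\bar v\sqrt m$. The last two terms contribute at most $2\bar v$. ∎

**Assumption 4.** The budget satisfies $m_*\ge1$, $T\ge16qdK^2$, and

$$
\eta:=2dMr^\omega+\frac{8d\sigma}{r^2\sqrt{m_*}}\le\frac\lambda{32}.
$$

**Remark 1.** With the default parameters, $\eta=O\big(dMR^\omega T^{-\omega/7}+d^2\sigma R^{-2}T^{-1/7}\log T\big)$. Up to logarithms, Assumption 4 therefore holds once

$$
T\gtrsim d^{7/3}+\Big(\frac{dMR^\omega}{\lambda}\Big)^{7/\omega}+\Big(\frac{d^2\sigma}{\lambda R^2}\Big)^{7}.
$$

This threshold does not involve the largest eigenvalue of $A$.

We also record the properties of the weights that both bounds use.

**Lemma 2.** *Compute (3) from $A$, with $(s,\mu)$ as in (Op) or (Fr), or equal to $(1,2)$. Then*

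$$
\frac{2^{j\mu}\pi_j^{-s}}{\lambda_{2^j}}=W^{1+s}\pi_j,\qquad \Psi_{s,\mu}(A)\le W^{1+s}\le4\Psi_{s,\mu}(A), \tag{4}
$$

*and $\max_kk^\mu/\lambda_k\le\Psi_{s,\mu}(A)\le3d^\mu/\lambda_1$.*

*Proof.* The identity follows from $w_j^{1+s}=2^{j\mu}/\lambda_{2^j}$.

Put $b=\mu/(1+s)\in[3/5,1]$. The terms $\tau_i=i^{b-1}\lambda_i^{-1/(1+s)}$ are nonincreasing, and $w_j=2^j\tau_{2^j}$. Cauchy condensation gives $\sum_i\tau_i\le W\le2\sum_i\tau_i$, which proves (4).

The last claim follows from $\sum_i\tau_i\ge k\tau_k$ and $\sum_{i\le d}i^{b-1}\le d^b/b$. ∎

## 5 Finite-time analysis

This section explains the arguments and states the results. Complete proofs are in the appendix.

### 5.1 Upper bound for Spectral Newton

**Step 1: Localization.** Each model approximates the increments of $f$ on its ball of radius $r$ to within $\eta r^2$. By convexity, the optimality gap then contracts until the ball contains $x^*$. The model is exact on quadratics, so its error does not depend on the size of the Hessian.

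**Theorem 1 (Localization and Hessian Error).** *Under Assumptions 1–4, with probability at least $1-\delta$, the matrix $H$ in line 3 is positive definite and*

$$
\|z-x^*\|\le\frac r2,\qquad f(z)-f^*\le\frac{\lambda r^2}{16},\qquad \sup_{y\in\mathcal K}\|\nabla^2f(y)-H\|\le\frac{\lambda_1(H)}{16}.
$$

**Step 2: Error within one block.** With $n$ queries on a $k$-dimensional subspace, estimator (2) has mean-squared error of order $L^{2/\beta}k^\mu(\sigma^2/n)^s$, unless its radius is capped at $R$. The random basis prevents the biases of the $k$ directional derivatives from accumulating.

**Step 3: Allocation among blocks.** A gradient error in block $j$ enters the risk with weight at most $1/\lambda_{2^j}$. If that block receives a fraction $p_j$ of the budget, the resulting bound is proportional to $\sum_j2^{j\mu}p_j^{-s}/\lambda_{2^j}$. At $p=\pi$ this equals $W^{1+s}$, by (4).

**Step 4: Newton contraction.** By Theorem 1, each Newton step reduces the previous error by a factor of 16. The last few gradient estimates therefore determine the final error.

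**Theorem 2 (Hessian-Dependent Upper Bound).** *Under Assumptions 1–4, Algorithm 1 makes at most $T$ queries and satisfies*

$$
\mathbb Ef(\hat x)-f^*\le C_\beta\,\varepsilon_T(A)+2\delta B,\qquad C_\beta=2304\,q\kappa^2 .
$$

### 5.2 Lower bound for every Hessian

One might hope to avoid dividing the budget by perturbing all blocks in the same query. The lower bound rules this out.

We add a small linear term to $\frac12x^\top Ax$ in each block and cut it off at a radius $h_j$. The radii grow geometrically with $j$, so the smoothness constants of these terms do not add up. The cutoffs also ensure that the normalized information in one query, summed over all blocks, is at most one.

**Theorem 3 (Hessian-Dependent Lower Bound).** *There is $c_\beta>0$, depending only on $\beta$, with the following property. Consider either smoothness class, with independent $N(0,\sigma^2)$ noise. Let $A$ be positive definite and*

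$$
T\ge\sigma^2\max\Big\{\frac{d^2}{\lambda^2R^4},\ \Big(\frac{dL^{2/\beta}}{\lambda}\Big)^{\frac{2\beta}{\beta-2}}\Big\}. \tag{5}
$$

*Then every randomized adaptive algorithm, even one that knows $A$, satisfies*

$$
\sup_{f\in\mathcal F(A)}\big(\mathbb Ef(\hat x)-f^*\big)\ge c_\beta\,\varepsilon_T(A).
$$

**Interpretation.**

- For $\beta\le3$, both $M$ and $B$ are bounded over $\mathcal F(A)$. With $\delta=T^{-2}$, the minimax risk over $\mathcal F(A)$ is thus of order $\varepsilon_T(A)$ for all large $T$.
- For $\beta>3$, the same holds on the subclass where $M$ is at most any fixed positive constant. The hard instances belong to this subclass for large $T$.
- Beyond the stated thresholds, not knowing the Hessian costs only a constant factor. In particular, this applies to not knowing the strong convexity constant.
- At $L=0$, formula (1) gives the quadratic rate of [7]. For $L>0$ and $A=\lambda I$, its first term gives the worst-case rates of [5, 6, 8].

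The same arguments determine how accurately the minimizer itself can be located.

**Corollary 1.** *Under Assumptions 1–4, a variant of Algorithm 1 satisfies $\mathbb E\|\hat x-x^*\|^2\le C_\beta'\,\varepsilon_T(A^2)+5\delta R^2$. Under the conditions of Theorem 3, every algorithm has $\sup_{\mathcal F(A)}\mathbb E\|\hat x-x^*\|^2\ge c_\beta\,\varepsilon_T(A^2)$.*

### 5.3 Lower bound for isotropic perturbations

In this subsection, functions are defined on $\mathbb R^d$ and queries are unrestricted, so Gaussian perturbations are allowed. Let $\mathcal G(A)$ consist of the functions that satisfy (Op), Assumption 2 and $\|\nabla^2f-A\|\le\lambda/4$ on $\mathbb R^d$.

Call a method *isotropic* if its queries have the form $\theta_t+\zeta_t$, each $\zeta_t$ has a rotation-invariant law, and

$$
\sup_{f\in\mathcal G(A)}\frac1T\sum_{t=1}^T\mathbb E\|\theta_t-x^*\|^2=o(T^{-1/\beta}).
$$

The iterates $\theta_t$ may be computed in any way, including by Newton steps with the true $A$. The last condition holds whenever their mean-squared error is uniformly $O(t^{-s})$, since $s>1/\beta$.

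**Theorem 4 (Cost of Isotropic Perturbations).** *For $L>0$ and independent $N(0,\sigma^2)$ noise, every isotropic method satisfies*

$$
\liminf_{T\to\infty}\ T^s\sup_{f\in\mathcal G(A)}\big(\mathbb Ef(\hat x)-f^*\big)\ge c_\beta'\,L^{2/\beta}\sigma^{2s}\,\frac{d^s}{\lambda_1}.
$$

## 6 Examples

Table 1 evaluates the spectral factor by summing its defining series. Recall that $\mu=2-2/\beta$ for (Op) and $\mu=1$ for (Fr). In every row, the worst-case theory gives the factor $d^\mu/\lambda$.

**Table 1.** The optimal spectral factor, up to constants depending on $\beta$ and $a$.

| Spectrum | $\Psi_{s,\mu}(A)$ |
|---|---|
| All eigenvalues equal to $\lambda$ | $d^\mu/\lambda$ |
| $k$ eigenvalues equal to $\lambda$, the others equal to $\bar\lambda\ge\lambda$ | $k^\mu/\lambda+d^\mu/\bar\lambda$ |
| $\lambda_i=\lambda i^a$ with $0\le a<\mu$ | $d^{\mu-a}/\lambda$ |
| $\lambda_i=\lambda i^\mu$ | $(\log ed)^{1+s}/\lambda$ |
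| $\lambda_i=\lambda i^a$ with $a>\mu$ | $1/\lambda$ |

In the second row, take (Op), $k=1$ and $\bar\lambda\ge d^\mu\lambda$. The optimal risk is then of order $T^{-s}/\lambda$, while isotropic methods have risk at least of order $(d/T)^s/\lambda$. This is a factor of $d$ in sample size.

In the fourth row, each dyadic block alone has difficulty $1/\lambda$. Adding these difficulties would give $(\log ed)/\lambda$. The further factor $(\log ed)^s$ is the cost of sharing the budget.

## 7 CONCLUSIONS

We determined how the optimal error of highly smooth zeroth-order optimization depends on the Hessian at the minimizer, and attained it without prior curvature information. The constants are not sharp, and the sample-size thresholds of the two bounds do not match. The algorithm also requires $\beta$, $L$ and $\sigma$ as inputs. The optimal error below the thresholds, which includes the case of singular Hessians, remains open.

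## Appendix: Proofs

### A.1 Standard Facts Used in the Analysis

We use the Poincaré inequality on the sphere. If $u$ is uniform on the unit sphere of $\mathbb R^k$, $k\ge2$, and $b$ is continuously differentiable, then

$$
\operatorname{Var}b(u)\le\frac{\mathbb E\|\nabla b(u)\|^2}{k-1}. \tag{6}
$$

We also use the Azuma–Hoeffding inequality, the chain rule for relative entropy, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### A.2 Error of the Gradient Estimators

Expectations in this subsection are conditional on the history before the estimator is called. Let $P_E$ be the orthogonal projection onto $E$.

**Lemma 3.** *Estimator (2) satisfies*

$$
\mathbb E\|\hat g_E-P_E\nabla f(x)\|^2\le12\kappa^2L^{2/\beta}k^{\mu-s}\Big(\frac{\sigma^2}m\Big)^s+\frac{2\kappa^2k\sigma^2}{mR^2}.
$$

*Proof.* Identify $E$ with $\mathbb R^k$. For $y\in E$, let $\mathcal R(y)$ be $f(x+y)$ minus its Taylor polynomial of degree $\ell$. Taylor's formula gives $\|\nabla\mathcal R(y)\|\le L\|y\|^{\beta-1}$.

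The difference formula is exact on the Taylor polynomial. Without noise, its error in direction $u$ is therefore

$$
b(u)=\frac1h\sum_l\gamma_l\Big(\mathcal R\big(\tfrac{lh}qu\big)-\mathcal R\big(-\tfrac{lh}qu\big)\Big).
$$

This function is odd, and $\|\nabla b\|\le\kappa Lh^{\beta-1}$ on the unit ball. We claim that, for uniform $u$ on the unit sphere,

$$
k\,\mathbb Eb(u)^2\le5\kappa^2L^2h^{2\beta-2}k^{-\iota}. \tag{7}
$$

For $k=1$, this follows from $b(0)=0$ and the gradient bound. For $k\ge2$ under (Op), it follows from $\mathbb Eb(u)=0$ and (6).

Now let $k\ge2$ under (Fr). With derivatives taken within $E$,

$$
\nabla b(u)=\tfrac12\big(\nabla f(x+hu)+\nabla f(x-hu)\big)-\nabla f(x),\qquad \|\nabla^2b(u)\|_F\le Lh^2 .
$$

For a unit vector $e\in E$, put $\psi(y)=\langle e,\nabla f(x+y)\rangle$. If $f$ is smooth, then $\nabla^2\psi$ is the derivative of $\nabla^2f$ in direction $e$. Hence $\|\nabla^2\psi\|_F\le L$ and $|\Delta\psi|\le\sqrt kL$.

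By the divergence theorem, $\frac d{dt}\mathbb E\psi(tu)$ equals $t/k$ times the mean of $\Delta\psi$ on the ball of radius $t$. Thus

$$
|\langle e,\mathbb E\nabla b(u)\rangle|=|\mathbb E\psi(hu)-\psi(0)|\le\frac{Lh^2}{2\sqrt k}.
$$

Mollification and continuity in $h$ extend this bound to every $f$ satisfying (Fr). Applying (6) to each coordinate of $\nabla b$ gives

$$
\mathbb E\|\nabla b\|^2\le\frac{L^2h^4}{4k}+\frac{L^2h^4}{k-1}\le\frac{9L^2h^4}{4k}.
$$

Applying (6) once more, to $b$, proves (7).

By Assumption 3 and Minkowski's inequality, the noise in each directional estimate has $L^2$ norm at most $\kappa\sigma/(h\sqrt m)$. The directions are orthonormal and each is uniform on the sphere. The mean-squared error is therefore at most

$$
10\kappa^2L^2h^{2\beta-2}k^{-\iota}+\frac{2\kappa^2k\sigma^2}{mh^2}.
$$

This proves the lemma if $L=0$. Otherwise let $h_\circ$ be the uncapped radius. It satisfies

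$$
L^2h_\circ^{2\beta-2}k^{-\iota}=\frac{k\sigma^2}{mh_\circ^2}=L^{2/\beta}k^{\mu-s}\Big(\frac{\sigma^2}m\Big)^s .
$$

The result follows from $h\le h_\circ$ and $h^{-2}\le h_\circ^{-2}+R^{-2}$. ∎

**Lemma 4.** *If $n\ge4qd$, then $\hat g(x;H,n)$ uses at most $n$ queries, and*

$$
\mathbb E\|\hat g(x;H,n)-\nabla f(x)\|_{H^{-1}}^2\le C_1\varepsilon_n(H),\qquad C_1=384\,q\kappa^2 .
$$

*Proof.* Let $k_j=\dim E_j\le2^j$. The number of queries is $2q\sum_jk_jm_j\le n/2+2qd\le n$.

The spaces $E_j$ are orthogonal and invariant under $H$, and the eigenvalues of $H$ on $E_j$ are at least $\lambda_{2^j}(H)$. Apply Lemma 3, using $m_j\ge n\pi_j/(8q2^j)$ in its first term and $m_j\ge n\pi_j'/(8q2^j)$ in its second. Since $\mu>s$, the error is at most

$$
96q\kappa^2\Big[L^{2/\beta}\Big(\frac{\sigma^2}n\Big)^s\sum_j\frac{2^{j\mu}\pi_j^{-s}}{\lambda_{2^j}(H)}+\frac{\sigma^2}{R^2n}\sum_j\frac{4^j}{\pi_j'\lambda_{2^j}(H)}\Big].
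$$

By (4), the two sums are at most $4\Psi_{s,\mu}(H)$ and $4\Psi_{1,2}(H)$. ∎

### A.3 Proof of Theorem 1

**Accuracy of the values.** Put $\xi=2\sigma/\sqrt{m_*}$. Each batch mean has error greater than $\xi$ with conditional probability at most $1/4$. By Azuma–Hoeffding, a median has such an error with probability at most $e^{-G/8}\le\delta/T$. At most $T$ medians are computed. With probability at least $1-\delta$, they all have error at most $\xi$, and we work on this event.

**Accuracy of the models.** Let $\eta(\rho)=d(2M\rho^\omega+4\xi/\rho^2)$, so that $\eta(r)=\eta$.

Without noise, $\tilde H_{ij}$ is the mean of $\partial_{ij}f(x+a\rho e_i+b\rho e_j)$ over $(a,b)\in[0,1]^2$. Each entry therefore has error at most $\eta(\rho)/d$. Projection onto the positive semidefinite cone does not increase the Frobenius distance to $\nabla^2f(x)$. Each $g_i$ has error at most $M\rho^{1+\omega}/2+\xi/\rho$. Consequently,

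$$
\|H-\nabla^2f(x)\|\le\eta(\rho),\qquad\|g-\nabla f(x)\|\le\eta(\rho)\rho/4 .
$$

The second-order Taylor remainder on $\mathbb B(x,\rho)$ is at most $M\rho^{2+\omega}/2\le\eta(\rho)\rho^2/4$. The model thus approximates $f(y)-f(x)$ on this ball to within $\eta(\rho)\rho^2$, and

$$
f(x_{t+1})\le\min_{\mathcal C\cap\mathbb B(x_t,r_t)}f+2\eta(r_t)r_t^2. \tag{8}
$$

**Contraction.** Since $Mr^\omega\le\lambda/2$, we have $\nabla^2f\succeq\lambda I/2$ on $\mathbb B(x^*,r)$. Convexity then gives

$$
f(x)-f^*\ge\frac\lambda4\|x-x^*\|\min\{r,\|x-x^*\|\}. \tag{9}
$$

Write $\Delta_t=f(x_t)-f^*$ and $\rho_t=\|x_t-x^*\|\le2R$. The first step minimizes over all of $\mathcal C$, so

$$
\Delta_1\le2\eta(R)R^2\le2\Lambda^3\eta r^2\le\Lambda^3\lambda r^2/16 .
$$

Let $t\ge1$. If $\rho_t\le r$, then (8) gives $\Delta_{t+1}\le\lambda r^2/16$, and (9) gives $\rho_{t+1}\le r/2$. These two bounds then hold at all later steps.

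If $\rho_t>r$, use the point $x_t+(r/\rho_t)(x^*-x_t)$ in (8). By (9), $2\eta r^2\le\lambda r^2/16\le r\Delta_t/(4\rho_t)$. Hence

$$
\Delta_{t+1}\le\Big(1-\frac{3r}{4\rho_t}\Big)\Delta_t\le\Big(1-\frac3{8\Lambda}\Big)\Delta_t .
$$

If $\rho_1,\dots,\rho_{N-1}$ all exceeded $r$, we would obtain $\Delta_{N-1}\le\Lambda^{-3}\Delta_1\le\lambda r^2/16$, contradicting (9). This proves the two bounds on $z$.

**The final Hessian.** For $y\in\mathcal K$,

$$
\|\nabla^2f(y)-H\|\le Mr^\omega+\eta\le3\eta/2\le3\lambda/64 .
$$

Taking $y=x^*\in\mathcal K$ gives $\lambda_1(H)\ge61\lambda/64$. The last claim follows because $3/61<1/16$. ∎

### A.4 Proof of Theorem 2

The first stage uses at most $4d^2(N+1)Gm_*\le T/2$ queries. Each $n_t$ is at least $4qd$, so the second stage uses at most $\sum_tn_t<T/2$ queries.

The output always lies in $\mathcal C$. The failure event of Theorem 1 therefore contributes at most $\delta B$ to the risk.

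Condition on a first stage for which the conclusions of Theorem 1 hold. Then $x^*\in\mathcal K$, and

$$
\tfrac{15}{16}H\preceq\nabla^2f(y)\preceq\tfrac{17}{16}H\qquad(y\in\mathcal K). \tag{10}
$$

In particular, $\lambda_i(H)\ge\frac{16}{17}\lambda_i$ for all $i$, so $\varepsilon_T(H)\le\frac{17}{16}\varepsilon_T(A)$.

For $y\in\mathcal K$ we have $\nabla f(y)=\bar H(y-x^*)$, where $\bar H$ is an average of Hessians on $\mathcal K$. By (10),

$$
\|y-x^*-H^{-1}\nabla f(y)\|_H\le\tfrac1{16}\|y-x^*\|_H .
$$

Put $z_t=(\mathbb E\|y_t-x^*\|_H^2)^{1/2}$. Projection onto $\mathcal K$ is nonexpansive, and $\varepsilon_{n_t}(H)\le4(K-t+1)^2\varepsilon_T(H)$. Lemma 4 and Minkowski's inequality give

$$
z_t\le\tfrac1{16}z_{t-1}+2(K-t+1)\sqrt{C_1\varepsilon_T(H)} .
$$

Since $\sum_{i\ge0}(i+1)16^{-i}=(16/15)^2$, it follows that

$$
z_K\le16^{-K}z_0+2\big(\tfrac{16}{15}\big)^2\sqrt{C_1\varepsilon_T(H)} .
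$$

By (10) and Theorem 1, $z_0^2\le\frac{32}{15}(f(z)-f^*)\le\frac2{15}\lambda r^2$. The set $\mathcal C$ contains a point at distance $r$ from $x^*$, so (9) gives $B\ge\lambda r^2/4$. Thus $z_0^2\le\frac8{15}B$. Also $256^{-K}\le\delta$. Using (10) once more,

$$
\mathbb Ef(y_K)-f^*\le\tfrac{17}{32}z_K^2\le\delta B+6C_1\varepsilon_T(A).
$$

Adding the contribution of the failure event completes the proof. ∎

### A.5 Construction of the Hard Instances

Rotate coordinates so that $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $I_0=\{1\}$ and $I_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le\lfloor\log_2d\rfloor$. Let $P_j$ project onto the coordinates in $I_j$. Then $2^{j-1}\le|I_j|\le2^j$, and $\lambda_i\le\lambda_{2^j}$ for $i\in I_j$.

Compute the weights (3) from $A$, and let $p$ be either $\pi$ or $\pi'$, as specified below. Keep only the blocks

$$
\mathcal J=\{j:\ p_j\ge2^j/(4d)\}.
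$$

Since $\sum_j2^j<2d$, we have

$$
\sum_{j\in\mathcal J}p_j\ge\frac12,\qquad\sum_{j\in\mathcal J}\frac{4^j}{p_j}\le8d^2. \tag{11}
$$

From now on, all block indices belong to $\mathcal J$.

Let $c\le1/64$ be a small positive constant depending only on $\beta$. For $v\in\{-1,1\}^d$, radii $h_j$ and cutoffs $\chi_j$, define

$$
a_j=\frac\sigma{h_j}\sqrt{\frac{c\,2^j}{p_jT}},\qquad a^j=a_jP_jv,\qquad a=\sum_ja^j,
$$

$$
\varphi_j(x)=\langle a^j,x\rangle\chi_j(x),\qquad f_v(x)=\frac12x^\top Ax+\sum_j\varphi_j(x).
$$

Put $\vartheta=2^{1/(2\beta-1)}\in(1,2)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,\vartheta^{-2}]$ and zero on $[1,\infty)$. We use three families, of which the last two require $L>0$.

- **Family Q.** Take $p=\pi'$, $h_j=2R$ and $\chi_j\equiv1$.
- **Family Op.** Take $p=\pi$, the radii (12), and $\chi_j(x)=\chi(\|x\|^2/h_j^2)$.
- **Family Fr.** Take $p=\pi$, the radii (12), and $\chi_j(x)=\chi(x^\top Q_jx)$, where $Q_j=\sum_{j'\ge j}P_{j'}/h_{j'}^2$.

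The radii are

$$
h_j=\underline h\,\Big(\frac{2^{j(2+\iota)}}{\pi_j}\Big)^{\frac1{2\beta}},\qquad\underline h=\Big(\frac{\sigma^2}{L^2T}\Big)^{\frac1{2\beta}}. \tag{12}
$$

**Lemma 5.** *Assume (5). For sufficiently small $c$, each family has the following properties.*

1. *For all $x\in\mathcal X$, $\ \sum_j\chi_j(x)^2\|P_jx\|^2/h_j^2\le1$.*
2. *We have $2^ja_j^2/\lambda_{2^j}=\Gamma p_j$, where $\Gamma=c\sigma^2W'^2/(4R^2T)$ for Family Q and $\Gamma=cL^{2/\beta}(\sigma^2/T)^sW^{1+s}$ otherwise.*
3. *Each $f_v$ belongs to $\mathcal F(A)$, has minimizer $x_v=-A^{-1}a$, and satisfies $\|\nabla^2f_v-A\|\le\lambda/4$. Family Q belongs to both smoothness classes.*

*Proof.* **Property 1.** For Family Q, use $\|x\|\le2R$. For Family Op, a nonzero term has $h_j>\|x\|>0$, so the sum is at most $\sum_j\|P_jx\|^2/\|x\|^2\le1$. For Family Fr, let $j_0$ be the smallest index with $\chi_{j_0}(x)\ne0$, if there is one. The sum is then at most $x^\top Q_{j_0}x<1$.

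**Property 2.** For Family Q, this is (4) with exponents $(1,2)$. For the other families, substitution gives

$$
\|a^j\|^2\le2^ja_j^2=cL^2h_j^{2\beta-2}2^{-j\iota}=cL^2\underline h^{2\beta-2}\,2^{j\mu}\pi_j^{-s}. \tag{13}
$$

Now use (4) and $L^2\underline h^{2\beta-2}=L^{2/\beta}(\sigma^2/T)^s$.

**Location of the minimizer.** In Family Q, each $f_v$ is quadratic. By (11) and (5), $\|a\|^2\le2cd^2\sigma^2/(R^2T)\le\lambda^2R^2$. This proves Property 3 for that family.

For the other families, $\mu\le2s$ gives $2^{j\mu}\pi_j^{-s}\le4^j/\pi_j$. Hence $\|a\|\le\sqrt{8c}\,dL\underline h^{\beta-1}$, by (11) and (13). Condition (5) states that

$$
dL\underline h^{\beta-2}\le\lambda,\qquad dL\underline h^\beta\le\lambda R^2 .
$$

The first inequality and the geometric mean of the two yield

$$
\|a\|\le\sqrt{8c}\,\lambda\min\{\underline h,R\}. \tag{14}
$$

Thus $\|x_v\|<\frac12\min\{\underline h,R\}$. All cutoffs equal one on $\mathbb B(0,\underline h/2)$, so $\nabla f_v(x_v)=0$ and $\nabla^2f_v(x_v)=A$.

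It remains to check smoothness and the Hessian bound, which implies convexity. Below, $C$ denotes constants that depend only on $\beta$ and $\chi$.

**Smoothness of Family Op.** By (3) and (12), $h_j^{2\beta}$ is proportional to $(4^j\lambda_{2^j})^{1/(1+s)}$. The eigenvalues are nondecreasing, so $h_{j'}\ge\vartheta h_j$ for $j'>j$. The open shells

$$
\{x:\ h_j/\vartheta<\|x\|<h_j\}
$$

are therefore disjoint. The function $\varphi_j$ is linear inside its shell and zero beyond it. Its derivatives of order at least two vanish off the shell.

The chain rule gives $\|D^k\varphi_j\|\le C\|a^j\|h_j^{1-k}$ for $2\le k\le\ell+1$. The constant is independent of $d$, because all derivatives of $\|x\|^2$ have operator norm at most two on the unit ball. By (13),

$$
\|D^\ell\varphi_j(x)-D^\ell\varphi_j(y)\|\le C\sqrt c\,Lh_j^{\beta-\ell}\min\Big\{1,\frac{\|x-y\|}{h_j}\Big\}\le C\sqrt c\,L\|x-y\|^{\beta-\ell}.
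$$

For given $x$ and $y$, at most two indices contribute. Thus (Op) holds for small $c$.

At most one index contributes to the Hessian at a given point. By (14), $\|\nabla^2f_v-A\|\le C\|a\|/\underline h\le\lambda/4$ for small $c$. When $\beta>3$ we also have $\|D^3f_v\|\le CL\max_jh_j^{\beta-3}$, which tends to zero as $T\to\infty$.

**Smoothness of Family Fr.** Here $h_j^2$ is proportional to $2^{4j/5}\lambda_{2^j}^{1/5}$. Put $\nu_j=h_j^22^{-j/2}$. Then

$$
\|Q_j\|=h_j^{-2},\qquad\|a^j\|\le\sqrt c\,L\nu_j,\qquad\nu_j/\nu_{j'}\le2^{-3(j'-j)/10}\quad(j\le j'). \tag{15}
$$

Fix $x$ and a unit vector $u$. Only indices with $x^\top Q_jx<1$ contribute to the derivatives at $x$. For such an index, put $y=Q_jx$, so that $\|y\|\le1/h_j$ and $\|P_jx\|\le h_j$. With the derivatives of $\chi$ evaluated at $x^\top Q_jx$,

$$
\nabla^2\varphi_j=2\chi'\big(a^jy^\top+y(a^j)^\top\big)+\langle a^j,x\rangle\big(2\chi'Q_j+4\chi''yy^\top\big).
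$$

This matrix has operator norm at most $C\|a^j\|/h_j$. By (12), $h_j^2\ge2^j\underline h^2$. Cauchy–Schwarz and (14) now give $\|\nabla^2f_v-A\|\le C\|a\|/\underline h\le\lambda/4$ for small $c$.

The derivative of $\nabla^2\varphi_j$ in direction $u$ has the form $\alpha_jQ_j+Z_j$, where

$$
\alpha_j=2\chi'\langle a^j,u\rangle+4\chi''\langle a^j,x\rangle\langle y,u\rangle .
$$

The matrix $Z_j$ is a sum of eight matrices of rank at most one, each of norm at most $C\|a^j\|/h_j^2$. Therefore

$$
\sum_j\|Z_j\|_F\le C\sqrt c\,L\sum_j2^{-j/2}\le C\sqrt c\,L .
$$

Next, $|\alpha_j|\le C\sqrt c\,L\nu_jt_j$, where

$$
t_j=\|P_ju\|+\mathbf 1\{x^\top Q_jx<1\}\,\|P_jx\|/h_j .
$$

The argument for Property 1 shows that $\sum_jt_j^2\le4$. The projections $P_{j'}$ are mutually orthogonal and have rank at most $2^{j'}$. Hence, by (15) and Young's convolution inequality,

$$
\Big\|\sum_j\alpha_jQ_j\Big\|_F^2\le\sum_{j'}\nu_{j'}^{-2}\Big(\sum_{j\le j'}|\alpha_j|\Big)^2\le CcL^2\sum_{j'}\Big(\sum_{j\le j'}2^{-3(j'-j)/10}t_j\Big)^2\le CcL^2 .
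$$

Every unit directional derivative of $\nabla^2f_v$ thus has Frobenius norm at most $C\sqrt c\,L$. Condition (Fr) follows for small $c$. ∎

### A.6 Proof of Theorem 3

Fix one of the families and draw $v$ uniformly. We may assume that the algorithm makes exactly $T$ queries $X_1,\dots,X_T$. For $i\in I_j$, define

$$
N_i=\mathbb E\sum_{t=1}^T\frac{X_{t,i}^2\,\chi_j(X_t)^2}{h_j^2},\qquad N^j=\sum_{i\in I_j}N_i,
$$

where the expectation includes $v$. Property 1 gives $\sum_jN^j\le T$.

Let $\mathbb P_v$ be the law of the interaction under $f_v$, including the algorithm's randomness. Flipping $v_i$ changes the mean response at $x$ by $2a_j|x_i|\chi_j(x)$ in absolute value. By the chain rule, the relative entropy between $\mathbb P_v$ and the flipped law, averaged over $v$, equals $2a_j^2h_j^2N_i/\sigma^2$.

Put $\hat v_i=-\operatorname{sign}(\hat x_i)$, with either sign at zero. The two-point testing bound, Pinsker's inequality and Jensen's inequality give

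$$
\mathbb P(\hat v_i\ne v_i)\ge\frac12\Big(1-\frac{a_jh_j}\sigma\sqrt{N_i}\Big). \tag{16}
$$

Sum over $i\in I_j$. Cauchy–Schwarz and $2^{j-1}\le|I_j|\le2^j$ yield

$$
\sum_{i\in I_j}\mathbb P(\hat v_i\ne v_i)\ge\frac{2^j}2\Big(\frac12-\sqrt{\frac{cN^j}{p_jT}}\Big).
$$

By Property 3, $\nabla^2f_v\succeq\frac34A$, and the $i$th coordinate of $x_v$ is $-a_jv_i/\lambda_i$. Therefore

$$
f_v(\hat x)-f_v(x_v)\ge\frac38\|\hat x-x_v\|_A^2\ge\frac38\sum_j\frac{a_j^2}{\lambda_{2^j}}\sum_{i\in I_j}\mathbf 1\{\hat v_i\ne v_i\}. \tag{17}
$$

By Property 2, (11) and Cauchy–Schwarz, the average risk is at least

$$
\frac{3\Gamma}{16}\sum_j\Big(\frac{p_j}2-\sqrt{\frac{c\,p_jN^j}T}\Big)\ge\frac{3\Gamma}{16}\Big(\frac14-\sqrt c\Big)\ge\frac{3\Gamma}{128}.
$$

By (4), Family Q gives a constant multiple of the second term of (1). If $L>0$, Family Op or Fr gives a constant multiple of the first term. The larger term is at least half of the sum, which proves the theorem. ∎

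### A.7 Proof of Corollary 1

In line 5 of Algorithm 1, use the estimate $\hat g(y_{t-1};H^2,n_t)$ and the Euclidean projection onto $\mathcal K$. Keep $H^{-1}$ as the step matrix.

Theorem 1 gives $\|I-H^{-1}\bar H\|\le1/16$. Lemma 4 bounds the mean square of $H^{-1}(\hat g-\nabla f)$ by $C_1\varepsilon_{n_t}(H^2)$, and $\varepsilon_T(H^2)\le(17/16)^2\varepsilon_T(A^2)$. The recursion in A.4 therefore holds in the Euclidean norm. The initial error contributes at most $\delta R^2$, and the failure event contributes at most $4\delta R^2$.

For the lower bound, compute $\pi$ and $\pi'$ from $A^2$ in A.5, and keep the quadratic term $\frac12x^\top Ax$. Properties 1 and 3 are unchanged, because their proofs use only that the sequence defining the weights is nondecreasing. Property 2 holds with $\lambda_{2^j}^2$ in place of $\lambda_{2^j}$. Replace (17) by

$$
\|\hat x-x_v\|^2\ge\sum_j\frac{a_j^2}{\lambda_{2^j}^2}\sum_{i\in I_j}\mathbf 1\{\hat v_i\ne v_i\}
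$$

and conclude as in A.6. ∎

### A.8 Proof of Theorem 4

For $v\in\{-1,1\}$, take

$$
f_v(x)=\tfrac12x^\top Ax+va_0x_1\chi(\|x\|^2/h^2),\qquad h=\Big(\frac{d\sigma^2}{11L^2T}\Big)^{\frac1{2\beta}},\qquad a_0=\sqrt c\,Lh^{\beta-1}.
$$

The derivative bounds for Family Op show that $f_v\in\mathcal G(A)$ for large $T$. Its minimizer is $x_v=-va_0e_1/\lambda$, and $\|x_v\|=o(h)$.

Suppose that $\|\theta_t\|\le h/\sqrt d$ and that the cutoff is nonzero at $X_t=\theta_t+\zeta_t$. Then $\|\zeta_t\|\le2h$ and $X_{t,1}^2\le2h^2/d+2\zeta_{t,1}^2$. Rotation invariance gives

$$
\mathbb E\big[\zeta_{t,1}^2\mathbf 1\{\|\zeta_t\|\le2h\}\big]\le4h^2/d .
$$

In all cases, $X_{t,1}^2\chi(\|X_t\|^2/h^2)^2\le h^2$. Markov's inequality, applied to the event $\|\theta_t\|>h/\sqrt d$, now gives

$$
N_1\le\frac{10T}d+\frac d{h^2}\sum_t\mathbb E\|\theta_t\|^2=\frac{10T}d+o(T).
$$

For large $T$ we thus have $N_1\le11T/d$, and so $a_0h\sqrt{N_1}/\sigma\le\sqrt c\le1/8$. By (16) and (17), the average risk is at least

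$$
\frac38\cdot\frac7{16}\cdot\frac{a_0^2}\lambda=\frac{21c}{128\lambda}\,L^{2/\beta}\Big(\frac{d\sigma^2}{11T}\Big)^s. \qquad ∎
$$
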